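# Tight Approximation Guarantees for Pathwise Optimization in Optimal Stopping Problems

Claude

*Autonomous unpublished manuscript*

The pathwise optimization (PO) method of Desai, Farias, and Moallemi bounds the value of a stopping problem from above by optimizing a martingale penalty over the span of a set of basis functions. Their main guarantee bounds the duality gap by a multiple of $\lambda\sqrt T\,s$, where $s$ is the best approximation error in the span, $T$ is the effective horizon, and $\lambda$ measures the predictability of the Markov chain. We show that the gap is $O(s^{4/3})$ for every problem and almost every value of a strike subtracted from the payoff. More precisely, on finite or reversible chains the gap is at most three times
$$\min\{\lambda\sqrt T\,s,\ \ \lambda^2Ts,\ \ \lambda^2T\kappa^{1/5}s^{6/5},\ \ \lambda^2T^{4/3}\kappa^{1/3}s^{4/3}\},$$
where $\kappa$ is the curvature of the price in the strike. Finite examples attain this expression up to a universal constant, jointly in all four parameters. The guarantee extends to all chains with a two-sided version of $\lambda$. We also halve the constant in the original guarantee, and we obtain superlinear guarantees from higher moments of the error.

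*Key words:* optimal stopping; martingale duality; pathwise optimization; maximal inequalities; American options

## 1. Introduction

A decision maker watches a stationary Markov chain $\{x_t\}$ and collects $g(x_t)$ upon stopping it. With discount factor $\alpha\in(0,1)$, the value of this opportunity is
$$J^*(x)=\sup_\tau \mathsf E[\alpha^\tau g(x_\tau)\mid x_0=x].$$
When the state space is large, $J^*$ must be bracketed by simulation. Any stopping rule gives a lower bound. An upper bound is obtained by revealing the entire path to the decision maker and charging a martingale penalty. The PO method of Desai et al. (2012) selects the best penalty generated by a linear combination of given basis functions.

Let $G_{\mathsf{PO}}$ be the average amount by which the PO bound exceeds $J^*$. Desai et al. (2012, Theorems 2 and 3) prove that
$$G_{\mathsf{PO}}\le K_\alpha\lambda s,\qquad K_\alpha\triangleq\min\Big\{\frac{\alpha}{1-\alpha},\frac{2\alpha}{\sqrt{1-\alpha^2}}\Big\}.\tag{1}$$
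Here $s$ is the standard deviation of the error of the best approximation to $J^*$ in the span, and $\lambda\in[0,1]$ is their predictability parameter. For $\alpha$ near one, $K_\alpha$ is of order $\sqrt T$, where $T\triangleq1/(1-\alpha)$.

An error in the penalty is costly only if it induces the clairvoyant to change the stopping date. Such a change has a price, which (1) does not take into account. Accounting for it leads to the following contributions.

• *Improved Guarantees.* We keep the method and the hypotheses of Desai et al. (2012).

1. The constant $K_\alpha$ can be halved (Theorem 1). On finite or reversible chains, the factor $\lambda\sqrt T$ can moreover be replaced by $\min\{\lambda\sqrt T,\lambda^2T\}$, up to a constant.

2. Let $\kappa$ be the largest normalized second difference of the price with respect to a constant subtracted from the payoff, which we call the strike. Define
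$$\Gamma(s,\lambda,T,\kappa)\triangleq\min\{\lambda\sqrt T\,s,\ \lambda^2Ts,\ \lambda^2T\kappa^{1/5}s^{6/5},\ \lambda^2T^{4/3}\kappa^{1/3}s^{4/3}\}.\tag{2}$$
Our main result (Theorem 3) is that $G_{\mathsf{PO}}\le3\Gamma(s,\bar\lambda,T,\kappa)$. Here $\bar\lambda\le1$ is a two-sided predictability, equal to $\lambda$ on finite or reversible chains. In every problem, the strikes at which $\kappa>a$ have Lebesgue measure at most $2/a$. The superlinear rate thus holds at almost every strike, with no smoothness or margin assumption.

3. With $p>2$ moments of the error, a linear guarantee $\eta$ improves to order $\eta^{4p/(3p+2)}$, with no additional dependence on the horizon (Theorem 2).

• *Tightness.* For every $T\ge2$ and all values of the other parameters, there is a finite problem on which the PO gap is at least a universal multiple of (2) (Theorem 4). Hence (2) is the worst-case performance of the method. We also show that the halved constant in the root-mean-square guarantee is asymptotically optimal, and that the exceptional strikes cannot be dispensed with.

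Martingale duality is due to Rogers (2002) and Haugh and Kogan (2004), following Davis and Karatzas (1994). The general guarantees that we know of are linear in the approximation error. They include (1), the uniform-norm guarantee of Chen and Glasserman (2007), and the bound by twice the $L^2$ error of the martingale in Alfonsi et al. (2024, Remark 1.1). The last authors note that the price may be much more accurate than this bound suggests, and leave a finer analysis open. Belomestny and Schoenmakers (2021) characterize the martingales with zero gap, using the same slack process that appears in §2.2. Our maximal inequality refines one of Dubins and Schwarz (1988), and the improvement of $2\alpha/\sqrt{1-\alpha^2}$ to $\alpha/\sqrt{1-\alpha^2}$ already follows from theirs.

Faster rates have been obtained by assuming that near ties are rare. The closest such result is that of Belomestny et al. (2013), who bound the bias that inner simulation adds to a dual estimate with a fixed number of exercise dates. Belomestny (2011) treats primal estimates, in analogy with plug-in classification (Audibert and Tsybakov 2007). That a generic perturbation makes near ties rare is a familiar idea in smoothed analysis (Beier and Vöcking 2006) and in convex optimization (Bolte et al. 2011). The link between a constant shift of the stopping reward and $\mathsf E[\alpha^\tau]$ goes back at least to Whittle (1980).

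## 2. Formulation

We work in the setting of Desai et al. (2012, §5). The state space is a Borel subset of a Euclidean space. The chain has kernel $P$ and stationary distribution $\pi$, and $g\in L^2(\pi)$. We write $\mathsf E$ and $\mathsf P$ when $x_0\sim\pi$, and $\mathsf E_x$ when $x_0=x$. Statements about states hold $\pi$-almost everywhere. The norm of $L^p(\pi)$ is $\|\cdot\|_p$, and $\operatorname{sd}$ denotes standard deviation under $\pi$.

Stopping times may be infinite, in which case the payoff is zero and $\alpha^\infty=0$. This does not affect $J^*$, which is the unique solution in $L^2(\pi)$ of $J^*=\max\{g,\alpha PJ^*\}$ (Tsitsiklis and Van Roy 1999).

### 2.1. Martingale Duality and Pathwise Optimization

For $J\in L^2(\pi)$, define the martingale and the upper bound
$$M^J_t\triangleq\sum_{i=1}^t\alpha^i\big(J(x_i)-PJ(x_{i-1})\big),\qquad FJ(x)\triangleq\mathsf E_x\Big[\sup_{t\ge0}\big(\alpha^tg(x_t)-M_t^J\big)\Big].$$
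Given basis functions $\phi_1,\dots,\phi_K\in L^2(\pi)$, write $\Phi r=\sum_l r_l\phi_l$. The PO method minimizes $\mathsf E[F\Phi r(x_0)]$ over $r$. Since $FJ\ge J^*$, its gap and the best approximation error are
$$G_{\mathsf{PO}}\triangleq\inf_r\|F\Phi r-J^*\|_1,\qquad s\triangleq\min_r\operatorname{sd}(\Phi r-J^*).$$

For $W\in L^2(\pi)$, let $\sigma_W(x)\triangleq\operatorname{Var}(W(x_1)\mid x_0=x)^{1/2}$. The *predictability* $\lambda=\lambda(P)\in[0,1]$ is the least constant such that
$$\|\sigma_W\|_2\le\lambda\operatorname{sd}(W),\qquad\forall\,W\in L^2(\pi).\tag{3}$$
Theorem 2 of Desai et al. (2012), from which (1) follows, states that $\|FJ-J^*\|_2\le K_\alpha\lambda\operatorname{sd}(J-J^*)$.

### 2.2. The Loss Process

Let $D\triangleq g-\alpha PJ^*$ be the advantage of stopping, and set
$$A_t\triangleq\sum_{i<t}\alpha^iD^+(x_i),\qquad L_t\triangleq A_t+\alpha^tD^-(x_t),\qquad L_\infty\triangleq A_\infty.$$
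The time $\tau^*\triangleq\inf\{t:D(x_t)\ge0\}$ satisfies $L_{\tau^*}=0$. The following standard form of the Doob decomposition identifies $L_t$ as the loss from stopping at time $t$.

**Lemma 1 (Loss Representation).** *For every stopping time $\tau$,*
$$\mathsf E[\alpha^\tau g(x_\tau)]=\mathsf E[J^*(x_0)]-\mathsf E[L_\tau].\tag{4}$$
*For every $J\in L^2(\pi)$, with $N\triangleq M^{J^*-J}$,*
$$FJ(x)-J^*(x)=\mathsf E_x\Big[\sup_t\,(N_t-L_t)\Big]\ge0.\tag{5}$$

**Proof.** Bellman's equation gives $J^*-\alpha PJ^*=D^+$ and $J^*-g=D^-$. Summing the increments of $\alpha^tJ^*(x_t)$ therefore yields
$$\alpha^tg(x_t)=J^*(x_0)+M_t^{J^*}-L_t.$$
Because of discounting, each process here converges and is dominated by an integrable variable. Optional sampling thus applies to all stopping times and gives (4). The equality in (5) follows by substitution, and the inequality by evaluation at $\tau^*$. □

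## 3. A Maximal Inequality

The time that maximizes $N_t-L_t$ in (5) is not a stopping time. We nevertheless control the supremum through an adapted quantity. Define
$$m_t\triangleq\min_{i\le t}L_i,\qquad b_t\triangleq2m_t+A_{t+1}.$$
Both are measurable with respect to $\mathcal F_t\triangleq\sigma(x_0,\dots,x_t)$. Stopping by time $t$ loses at least $m_t$, and stopping later loses at least $A_{t+1}$. We call $b_t$ the *margin* at time $t$.

**Lemma 2 (Maximal Inequality).** *Let $N$ be a square-integrable martingale with $N_0=0$ and increments $d_t=N_t-N_{t-1}$. For every $c\ge0$,*
$$\mathsf E_x\Big[\sup_t(N_t-L_t)\Big]\le\frac c2+\frac12\,\mathsf E_x\sum_{t\ge0}\min\bigg\{\mathsf E\big[|d_{t+1}|\,\big|\,\mathcal F_t\big],\ \frac{\mathsf E[d_{t+1}^2\mid\mathcal F_t]}{c+b_t}\bigg\},\tag{6}$$
*where a fraction with zero denominator is read as $+\infty$.*

**Proof.** It suffices to treat $c>0$ and then let $c\downarrow0$. For $m,a\ge0$, let $Y$ be uniform on $[-1,1]$ and put
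$$U\triangleq\frac{a-c}2+\frac{c+2m+a}2\,Y,\qquad H_{m,a}(z)\triangleq\mathsf E(z-U)^+.$$
Thus $U$ is uniform on $[-c-m,\,m+a]$. The function $H_{m,a}$ has three properties.

1. It is nonnegative. Its derivative lies in $[0,1]$ and is Lipschitz with constant $1/(c+2m+a)$.
2. It equals $z+(c-a)/2$ for $z\ge m+a$.
3. It is nondecreasing in $m$, by convexity. It is nonincreasing in $a$, because $\partial U/\partial a=(1+Y)/2\ge0$.

If $A_t>0$, then $\tau^*<t$ and $m_t=0$. Hence $m_t+A_t\le L_t$ in all cases. Define
$$R_t\triangleq\max_{i\le t}(N_i-m_i-A_i),\qquad\Psi_t\triangleq R_t+H_{m_t,A_t}(N_t-R_t).$$
Then $\Psi_t\ge\max_{i\le t}(N_i-L_i)$, and Property 2 gives $\Psi_0=c/2$.

Updating the running maximum does not change the potential:
$$\Psi_{t+1}=R_t+H_{m_{t+1},A_{t+1}}(N_{t+1}-R_t).$$
This is clear if $R_{t+1}=R_t$. Otherwise $N_{t+1}-R_t>N_{t+1}-R_{t+1}=m_{t+1}+A_{t+1}$, and Property 2 applies at both arguments. Using in turn $m_{t+1}\le m_t$, Property 1, and $A_{t+1}\ge A_t$, we obtain
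$$\begin{aligned}\Psi_{t+1}&\le R_t+H_{m_t,A_{t+1}}(N_t-R_t+d_{t+1})\\&\le\Psi_t+H'_{m_t,A_{t+1}}(N_t-R_t)\,d_{t+1}+\frac{d_{t+1}^2}{2(c+b_t)}.\end{aligned}$$
The coefficient of $d_{t+1}$ is bounded and $\mathcal F_t$-measurable. Taking expectations, summing, and applying monotone convergence gives
$$\mathsf E_x\Big[\sup_t(N_t-L_t)\Big]\le\frac c2+\frac12\,\mathsf E_x\sum_t\frac{\mathsf E[d_{t+1}^2\mid\mathcal F_t]}{c+b_t}.\tag{7}$$

Finally, let $E_t\in\mathcal F_t$ be the event that the first entry of the minimum in (6) is the smaller. Write $N=N'+N''$, where $N''$ has increments $\mathbb I_{E_t}d_{t+1}$. Apply (7) to $N'$. For $N''$, use $\sup_tN''_t\le\sum_t\mathbb I_{E_t}d_{t+1}^+$ and $\mathsf E[d_{t+1}^+\mid\mathcal F_t]=\frac12\mathsf E[|d_{t+1}|\mid\mathcal F_t]$. Adding the two bounds proves (6). □

When $L\equiv0$, optimizing (7) over $c$ recovers the inequality $\mathsf E\sup_tN_t\le(\mathsf EN_\infty^2)^{1/2}$ of Dubins and Schwarz (1988). In general, an error made at a time with a substantial margin is charged only quadratically.

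## 4. Structural Parameters

The minimum in (6) has two entries. We control the first by predictability in §4.1 and the second by curvature in §4.2.

### 4.1. Predictability

Let $P^*$ be the time reversal of $P$, so that $P^*(y,\cdot)$ is the law of $x_0$ given $x_1=y$. Define
$$\bar\lambda\triangleq\max\{\lambda(P),\lambda(P^*)\},\qquad\beta\triangleq\min\{1,\sqrt5\,\bar\lambda\}.$$
Clearly $\bar\lambda=\lambda$ for reversible chains. The same is true for finite chains. Indeed, $\|\sigma_W\|_2^2=\|W\|_2^2-\|PW\|_2^2$, so $1-\lambda^2$ is the least squared singular value of $P$ on the mean-zero functions, and a square matrix has the same singular values as its adjoint.

A small value of $\bar\lambda$ forces the chain to move deterministically apart from rare jumps. Its martingale increments are then much smaller in $L^1$ than in $L^2$.

**Lemma 3.** *For every $W\in L^2(\pi)$, we have $\mathsf E_x|W(x_1)-PW(x)|\le\beta\,\sigma_W(x)$.*

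**Proof.** By the Cauchy–Schwarz inequality we may assume $\bar\lambda^2<1/5$. Let $x_1,x_1'$ be conditionally independent successors of $x_0\sim\pi$. For a Borel set $C$, (3) gives
$$\mathsf P(x_1\in C,\ x_1'\notin C)=\|\sigma_{\mathbb I_C}\|_2^2\le\bar\lambda^2\pi(C).$$
Apply this to the intersections of $C$ with the cubes of a dyadic grid, sum, and refine the grid. In the limit, $\mathsf P(x_1\in C,\ x_1'\ne x_1)\le\bar\lambda^2\pi(C)$. As $C$ is arbitrary,
$$\int\big(1-P(x,\{y\})\big)P^*(y,dx)\le\bar\lambda^2\quad\text{for almost every }y.\tag{8}$$
The same argument for the reversed chain shows that $\int(1-P^*(y,\{x\}))P(x,dy)\le\bar\lambda^2$ for almost every $x$.

By stationarity, for almost every $x$ the measure $P(x,\cdot)$ is carried by states satisfying (8). Some such state $y$ therefore has $P^*(y,\{x\})\ge1-\bar\lambda^2$. Retaining only the atom at $x$ in (8) yields
$$1-P(x,\{y\})\le\frac{\bar\lambda^2}{1-\bar\lambda^2}\le\frac54\bar\lambda^2.$$
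Put $d=W(x_1)-PW(x)$. Then $\mathsf E_x|d|=2\mathsf E_xd^+=2\mathsf E_xd^-$, and one of $d^+,d^-$ vanishes on $\{x_1=y\}$. The Cauchy–Schwarz inequality gives $\mathsf E_x|d|\le2\sigma_W(x)\sqrt{5\bar\lambda^2/4}$. □

### 4.2. Curvature

Subtract a *strike* $\theta\in\mathbb R$ from the payoff, and consider the price
$$V(\theta)\triangleq\sup_\tau\mathsf E\big[\alpha^\tau(g(x_\tau)-\theta)\big].$$
Since one may decline to stop, this is also the price of the call payoff $(g-\theta)^+$. Statements below about a strike $\theta$ refer to the dual bound formed with $g-\theta$, which is at least as tight as the one formed with $(g-\theta)^+$.

The function $V$ is convex, with slopes in $[-1,0]$. Define
$$B(\theta,\delta)\triangleq V(\theta+\delta)+V(\theta-\delta)-2V(\theta),\qquad\kappa(\theta)\triangleq\sup_{\delta>0}\frac{B(\theta,\delta)}{\delta^2}.$$
The *curvature* of the problem is $\kappa\triangleq\kappa(0)$, so the problem with payoff $g-\theta$ has curvature $\kappa(\theta)$. Curvature is positive, because $V(\theta)\ge\max\{0,\mathsf Eg(x_0)-\theta\}$ prevents $V$ from being affine. The Hardy–Littlewood covering argument shows that it is seldom large.

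**Lemma 4.** *For every chain, payoff, and discount factor, and every $a>0$, the set $\{\theta:\kappa(\theta)>a\}$ has Lebesgue measure at most $2/a$. For every bounded interval $I$ and $q\in(0,1)$,*
$$\frac1{|I|}\int_I\kappa(\theta)^q\,d\theta\le\frac{(2/|I|)^q}{1-q}.\tag{9}$$

**Proof.** The second derivative of $V$ is a measure $\nu$ of mass at most one, and
$$B(\theta,\delta)=\int_0^\delta\nu\big((\theta-z,\theta+z)\big)\,dz.$$
Each point of the open set $\{\kappa(\cdot)>a\}$ is therefore the center of an open interval $I'$ with $\nu(I')>a|I'|$. Cover a compact subset by finitely many such intervals. A minimal subcover covers no point more than twice, so its total length is at most $2/a$. This proves the first claim. Consequently the decreasing rearrangement of $\kappa(\cdot)$ is at most $2/z$ at $z$, and integration gives (9). □

We now relate curvature to margins. Let $\zeta$ be independent of the chain, with $\mathsf P(\zeta=t)=(1-\alpha)\alpha^t$. Let $\ell\triangleq\alpha^{-\zeta}b_\zeta$ be the undiscounted margin at this random time.

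**Lemma 5.** *For every $u>0$,*
$$\mathsf P(\ell\le u)\le\sqrt{6\kappa u}\qquad\text{and}\qquad\mathsf P(\ell\le u)\le\frac{B(0,2Tu)}{Tu}\le4\kappa Tu.$$

**Proof.** We enclose all times of small margin between two nearly optimal stopping times,
$$\tau_-\triangleq\inf\{t:L_t\le\alpha^tu/2\},\qquad\tau_+\triangleq\inf\{t\ge\tau^*:A_{t+1}>\alpha^{\tau^*}u\}.$$
Note that $\tau_-\le\tau^*\le\tau_+$. Suppose $b_t\le\alpha^tu$. Then $L_i\le\alpha^tu/2\le\alpha^iu/2$ for some $i\le t$, so $\tau_-\le t$. Also, either $t<\tau^*$ or $A_{t+1}\le\alpha^tu\le\alpha^{\tau^*}u$. Since $A$ is nondecreasing, $t<\tau_+$ in both cases. Hence
$$\mathsf P(\ell\le u)\le\mathsf P(\tau_-\le\zeta<\tau_+)=\mathsf E[\alpha^{\tau_-}-\alpha^{\tau_+}]\triangleq\mu.$$

Next, we claim that
$$L_{\tau_-}\le\tfrac u2\,\alpha^{\tau_-}\mathbb I_{\{\tau_-<\tau^*\}},\qquad L_{\tau_+}\le u\,\alpha^{\tau^*}\mathbb I_{\{\tau^*<\tau_+\}}.$$
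Because $L_{\tau^*}=0$, only the second inequality on $\{\tau^*<\tau_+\}$ needs an argument. There $A_{\tau_+}\le\alpha^{\tau^*}u$. If $\tau_+$ is finite, then $A_{\tau_++1}>A_{\tau_+}$, so $D(x_{\tau_+})>0$ and $L_{\tau_+}=A_{\tau_+}$. If it is infinite, the last equality holds by definition.

Since $\alpha^i\le T(\alpha^i-\alpha^t)$ whenever $i<t\le\infty$, the claim implies
$$\mathsf E[L_{\tau_-}+L_{\tau_+}]\le\min\{3u/2,\ Tu\mu\}.$$
Now use $\tau_-$ at strike $-\delta$ and $\tau_+$ at strike $\delta$. By (4),
$$V(-\delta)\ge V(0)-\mathsf EL_{\tau_-}+\delta\,\mathsf E\alpha^{\tau_-},\qquad V(\delta)\ge V(0)-\mathsf EL_{\tau_+}-\delta\,\mathsf E\alpha^{\tau_+}.$$
Adding these gives $\delta\mu\le B(0,\delta)+\min\{3u/2,Tu\mu\}$. The first entry of the minimum yields $\mu\le\inf_\delta\{\kappa\delta+3u/(2\delta)\}=\sqrt{6\kappa u}$. The second, with $\delta=2Tu$, yields $Tu\mu\le B(0,2Tu)$. □

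## 5. Theory

We first treat an arbitrary value function approximation (§5.1) and then the PO method (§5.2). Tightness is the subject of §5.3, and §5.4 compares the results with earlier ones.

### 5.1. Upper Bound Guarantees

Fix $J\in L^2(\pi)$, and write $\sigma\triangleq\sigma_{J-J^*}$ and $\epsilon_p\triangleq\|\sigma\|_p$. By (3), $\epsilon_2\le\lambda\operatorname{sd}(J-J^*)$. By Lemma 3, the increments of $N=M^{J^*-J}$ satisfy
$$\mathsf E[d_{t+1}^2\mid\mathcal F_t]=\alpha^{2t+2}\sigma(x_t)^2,\qquad\mathsf E\big[|d_{t+1}|\,\big|\,\mathcal F_t\big]\le\beta\alpha^{t+1}\sigma(x_t).\tag{10}$$
The first guarantee does not involve curvature.

**Theorem 1.** *For every $J\in L^2(\pi)$,*
$$\|FJ-J^*\|_2\le\min\Big\{\frac{\alpha}{\sqrt{1-\alpha^2}},\ \frac{\alpha\beta T}2\Big\}\,\epsilon_2\le\frac{K_\alpha}2\,\lambda\operatorname{sd}(J-J^*).$$

**Proof.** Combine (5), (6), and (10). The second entry of the minimum, with $b_t$ dropped and $c$ optimized for each $x$, gives $(FJ-J^*)^2\le\sum_t\alpha^{2t+2}P^t(\sigma^2)$. The first entry, with $c=0$, gives $FJ-J^*\le\frac\beta2\sum_t\alpha^{t+1}P^t\sigma$. The result follows because $P$ preserves $\pi$ and is nonexpansive on $L^2(\pi)$. □

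Retaining the margins raises the exponent of the error.

**Theorem 2.** *Let $G\triangleq\|FJ-J^*\|_1$.*

(i) *If $\kappa<\infty$, then*
$$G\le T\epsilon_2\min\big\{(6\beta^4\kappa\epsilon_2)^{1/5},\ (4\beta^2\kappa T\epsilon_2)^{1/3}\big\}.$$

(ii) *If $\kappa<\infty$ and $2<p<\infty$, then*
$$G\le\sqrt T\epsilon_p\,\big(15\kappa\sqrt T\epsilon_p\big)^{\frac{p-2}{3p+2}}\qquad\text{and}\qquad G\le\frac p2\,T\epsilon_p\,(4\kappa T\epsilon_p)^{\frac{p-1}{p+1}}.$$
*The first inequality also holds for $p=\infty$, with exponent $1/3$.*

(iii) *If $V$ is differentiable at $0$, then $G=o(\epsilon_2)$ as $\epsilon_2\to0$, uniformly in $J$.*

**Proof.** If $\sigma=0$, then $G=0$ by Theorem 1. We may thus assume that the relevant norms are positive and finite. Let $w\triangleq\sigma(x_\zeta)$, whose $L^p$ norm is $\epsilon_p$ by stationarity. From (5), (6), (10), and $c+b_t\ge\alpha^t(c+\alpha^{-t}b_t)$,
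$$G\le\frac c2+\frac T2\,\mathsf E\min\Big\{\beta w,\frac{w^2}{c+\ell}\Big\}.\tag{11}$$
Take $c=0$ and split according to whether $\ell\le u$. This gives
$$G\le\frac{T\epsilon_2}2\Big(\beta\sqrt{\mathsf P(\ell\le u)}+\frac{\epsilon_2}u\Big),\qquad\forall\,u>0.\tag{12}$$

For (i), put $u=\epsilon_2/z$. With $z=(6\beta^4\kappa\epsilon_2)^{1/5}$, the first estimate in Lemma 5 bounds the sum in parentheses by $2z$. With $z=(4\beta^2\kappa T\epsilon_2)^{1/3}$, the second estimate does the same. (If $\beta=0$, then $G=0$ by (11).)

For (iii), differentiability gives $B(0,\delta)=o(\delta)$. By Lemma 5, $\mathsf P(\ell\le u)\to0$ as $u\to0$. The law of $\ell$ does not depend on $J$, so it suffices to take $u=\sqrt{\epsilon_2}$ in (12).

For (ii), let $q=p/(p-2)$, with $q=1$ if $p=\infty$. An upper bound on the distribution function of $\ell$ bounds the mean of each nonnegative nonincreasing function of $\ell$. Thus
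$$\mathsf E(c+\ell)^{-q}\le\int_0^\infty\frac{\sqrt{6\kappa}\,dy}{2\sqrt y\,(c+y)^q}\le c^{-q}\sqrt{15\kappa c},$$
since $\int_0^\infty y^{-1/2}(1+y)^{-1}dy<\sqrt{10}$. By (11) and Hölder's inequality,
$$G\le\frac c2+\frac{T\epsilon_p^2}{2c}(15\kappa c)^{1/(2q)}.$$
The two terms are equal when $c=\sqrt T\epsilon_p(15\kappa\sqrt T\epsilon_p)^{1/(4q-1)}$. As $1/(4q-1)=(p-2)/(3p+2)$, this proves the first inequality.

For the second, put $C=4\kappa T$. Lemma 5 gives $\mathsf E\max\{\ell,u\}^{-q}\le\frac p2Cu^{1-q}$. Splitting again at $\ell=u$ and using Hölder's inequality,
$$\frac{2G}T\le\epsilon_p(Cu)^{1-1/p}+\frac{\epsilon_p^2}u\Big(\frac{pCu}2\Big)^{1-2/p}.$$
Choose $u$ so that $\epsilon_p=u(Cu)^{1/p}$. The right side is then at most $(1+p/2)Cu^2\le p\,\epsilon_p(C\epsilon_p)^{(p-1)/(p+1)}$. □

### 5.2. The Guarantee for Pathwise Optimization

Because PO minimizes $G$ over the span, every bound in §5.1 holds for $G_{\mathsf{PO}}$ with the error minimized over $r$. In the parameters of (1), we obtain our main result.

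**Theorem 3.** *For every problem and every basis, $G_{\mathsf{PO}}\le\frac12K_\alpha\lambda s$ and*
$$G_{\mathsf{PO}}\le3\,\Gamma(s,\bar\lambda,T,\kappa),\tag{13}$$
*where the terms of (2) involving $\kappa$ are omitted if $\kappa=\infty$. For finite or reversible chains, $\bar\lambda=\lambda$.*

**Proof.** Take $J=\Phi r$ with $\operatorname{sd}(J-J^*)=s$. Then
$$G_{\mathsf{PO}}\le\|FJ-J^*\|_1\le\|FJ-J^*\|_2,\qquad\epsilon_2\le\lambda s\le\bar\lambda s.$$
Theorem 1 gives the first claim. It also gives the first two terms of $\Gamma$, because $\alpha/\sqrt{1-\alpha^2}\le\sqrt T$ and $\beta\le\sqrt5\,\bar\lambda$. Theorem 2(i) gives the last two terms, with constants $150^{1/5}<3$ and $20^{1/3}<3$. □

Lemma 4 lets us eliminate curvature from the statement.

**Corollary 1.** *Fix any chain, payoff, and discount factor, and consider the payoffs $g-\theta$.*

(i) *As $s\to0$, uniformly over bases, $G_{\mathsf{PO}}=O(s^{4/3})$ for almost every $\theta$, and $G_{\mathsf{PO}}=o(s)$ for all but countably many $\theta$.*

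(ii) *Suppose that each $\theta$ in a bounded interval $I$ is assigned a basis with approximation error at most $s$. Then $G_{\mathsf{PO}}$ is bounded by a function of $\theta$ whose average over $I$ is at most $6\,\Gamma(s,\bar\lambda,T,1/|I|)$.*

**Proof.** Curvature is finite almost everywhere by Lemma 4, and a convex function is differentiable outside a countable set. Part (i) follows from (13) and Theorem 2(iii). For (ii), average each term of (13) using (9). □

The guarantee differs from (1) in three respects.

• *Approximation Quality.* At almost every strike, a sequence of bases with errors $O(K^{-a})$ gives gaps $O(K^{-4a/3})$, where (1) gives $O(K^{-a})$.

• *Predictability.* Three of the four terms in (2) are quadratic in $\lambda$. For finite or reversible chains with $\lambda^2T\ll1$, this improves the order of (1) at every strike.

• *Time Horizon.* Suppose a finite continuous-time chain is sampled at ever shorter intervals, with a fixed interest rate. Desai et al. (2012, §5.4) observe that $\lambda^2T$ remains bounded. The third term of (2), together with (9), then gives a strike-averaged gap $O(s^{6/5})$ uniformly in the exercise frequency. When $\lambda$ is of order one, the superlinear terms of (2) prevail only once $\kappa s$ falls below order $T^{-5/2}$. We show next that this is unavoidable with second moments alone. With $p>2$ moments, Theorem 2(ii) improves on the linear bound $\sqrt T\epsilon_p$ as soon as that bound is below $1/(15\kappa)$.

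### 5.3. Tightness

A lower bound for PO must hold for every weight vector, including the zero vector. The following result, proved in the appendix, supplies such a bound in every regime.

**Theorem 4.** *There is a universal constant $c_0>0$ with the following property. Let $\alpha\in[1/2,1)$ and $\kappa_0>0$.*

(i) *For all $\lambda_0\in(0,1]$ and $s_0>0$, there are a finite, irreducible, aperiodic chain, a payoff, and a single basis function such that $\lambda\le\lambda_0$, $s\le s_0$, $\kappa\le\kappa_0$, and*
$$G_{\mathsf{PO}}\ge c_0\,\Gamma(s_0,\lambda_0,T,\kappa_0).$$

(ii) *For all $p\in(2,\infty]$ and $\epsilon>0$, there are such a chain, a payoff, and a single basis function $\phi$ such that $\|\sigma_{\phi-J^*}\|_p\le\epsilon$, $\kappa\le\kappa_0$, and*
$$G_{\mathsf{PO}}\ge c_0\min\Big\{\sqrt T\epsilon,\ \sqrt T\epsilon\,(\kappa_0\sqrt T\epsilon)^{\frac{p-2}{3p+2}},\ T\epsilon\,(\kappa_0T\epsilon)^{\frac{p-1}{p+1}}\Big\}.$$

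Thus (13) is optimal up to a universal constant. For finite $p$, Theorems 1 and 2(ii) together are optimal up to a factor $O(p)$.

The exponents are also exact for individual problems, once the state is rich enough to carry an unfavorable error. Define the *augmented chain* by $(x_{t-1},x_t,\xi_t)$, where the $\xi_t$ are independent uniform signs. Augmentation changes neither $J^*$ nor $V$.

**Proposition 1.** *Suppose $\liminf_{\delta\to0}B(0,\delta)/\delta^2>0$. On the augmented chain there is a sequence of functions $J$ with $0<\epsilon_2\to0$ along which $G/\epsilon_2^{4/3}$ is bounded away from zero. If $V$ is not differentiable at $0$, then so is $G/\epsilon_2$.*

**Proof.** Let $D_\theta$ and $\tau_\theta$ denote $D$ and $\tau^*$ for the payoff $g-\theta$. The value function is nonincreasing and $1$-Lipschitz in $\theta$, and hence so is $D_\theta$. Using $\tau_{\pm\delta}$ at strike zero gives
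$$B(0,\delta)\le\delta\,\mathsf E[\alpha^{\tau_{-\delta}}-\alpha^{\tau_\delta}].$$
If $\tau_{-\delta}=t<\tau_\delta$, then $|D(x_t)|\le\delta$. Therefore $B(0,\delta)\le\delta Tq$, where $q\triangleq\pi(|D|\le\delta)$.

Let $J=J^*-2\delta\alpha^{-1}\xi_t\mathbb I_{\{|D(x_{t-1})|\le\delta\}}$, so that $\epsilon_2=2\delta\sqrt q/\alpha$. In (5), retain only time zero and the time $\inf\{t\ge1:D(x_t)\ge0\}$, at which the loss is $D^+(x_0)$. Conditioning on the first step and applying Jensen's inequality,
$$FJ-J^*\ge\mathsf E\big[\max\{-D^-(x_0),\ 2\delta\xi_1-D^+(x_0)\}\,\big|\,x_0\big]\ge\delta/2\quad\text{on }\{|D(x_0)|\le\delta\}.$$
Thus $G\ge\delta q/2$. It follows that $G^3/\epsilon_2^4\ge\alpha^4q/(128\delta)$ and $G/\epsilon_2\ge\alpha\sqrt q/4$. Both claims follow from $q\ge B(0,\delta)/(\delta T)$ as $\delta\to0$. □

Finally, the constant $\alpha/\sqrt{1-\alpha^2}$ in Theorem 1 is optimal to within a factor $\alpha$.

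**Example 1 (Success Runs).** Let the chain move from $k\ge0$ to $k+1$ with probability $\rho<\alpha^2$, and to $0$ otherwise. Take $g=0$ and $J(k)=-\alpha^{-k}\mathbb I_{\{k\ge1\}}$. Then $J^*=0$, and $J\in L^2(\pi)$ because $\pi(k)=(1-\rho)\rho^k$.

Starting from $k$, each step of the initial upward run increases $N$ by $(1-\rho)\alpha^{-k}$. The run has mean length $\rho/(1-\rho)$, so $FJ(k)\ge\rho\alpha^{-k}$. Since $\sigma_J(k)=\alpha^{-k-1}\sqrt{\rho(1-\rho)}$,
$$\frac{\|FJ-J^*\|_2}{\epsilon_2}\ge\alpha\sqrt{\frac\rho{1-\rho}}\longrightarrow\frac{\alpha^2}{\sqrt{1-\alpha^2}}\quad\text{as }\rho\uparrow\alpha^2.$$
On the chain of pairs $(x_{t-1},x_t)$, the function $J(x_t)-PJ(x_{t-1})$ generates the same martingale and has standard deviation $\epsilon_2$. The same lower bound therefore applies to the constant multiplying $\lambda\operatorname{sd}(J-J^*)$.

### 5.4. Comparison to Earlier Guarantees

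In the discounted form given by Desai et al. (2012, Eq. (18)), the guarantee of Chen and Glasserman (2007) bounds the gap at every state by a multiple of $\eta\triangleq\sqrt T\|J-J^*\|_\infty$. Since $\epsilon_\infty\le\|J-J^*\|_\infty$, Theorem 2(ii) bounds the average gap by $(15\kappa)^{1/3}\eta^{4/3}$.

The exponent $2p/(p+1)$, which is $4/3$ for $p=2$, is the one that arises for a single binary decision under a linear margin condition (Audibert and Tsybakov 2007), and the splitting in (12) follows that argument. In the dual problem, errors accumulate along a path and the maximizing date anticipates them. Lemma 2 reduces this situation to a single random date, and Lemma 5 derives the margin condition there. The exponents $6/5$ and $4p/(3p+2)$ describe the case in which many consecutive dates are nearly optimal. They do not appear in an asymptotic analysis with a fixed number of dates.

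## 6. Conclusion

We have determined the worst-case gap of the PO method on finite or reversible chains, up to a universal constant, in terms of approximation error, horizon, predictability, and curvature. On every chain, the gap is superlinear in the approximation error at all but countably many strikes. Two questions remain.

• *Sampling.* Like (1), our guarantees concern the exact PO objective. It would be useful to know whether margins also reduce the number of paths required by the sampled linear program.

• *Basis Selection.* Inequality (11) weights the squared error by the reciprocal of the margin. Estimating these weights from a preliminary policy may lead to better choices of basis functions.

## Appendix. Proof of Theorem 4

Multiplying the payoff and the basis function by $\rho>0$ multiplies the gap and all errors by $\rho$, and divides the curvature by $\rho$. Both claims are invariant under this scaling, so we take $\kappa_0=16$. The symbol $\asymp$ denotes equality up to universal factors.

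### A.1. The Chain

Fix $\gamma\in(0,1/4]$ and positive integers $h\le T$ and $Q$, at least one of which equals $1$. Put
$$k\triangleq\frac h{QT},\qquad u\triangleq\frac{h^2}{QT^2}\le1,\qquad n\triangleq4\lceil T\rceil.$$
Since $T\ge2$, we have $4T\le n\le6T$ and $4^{-6}\le\alpha^n\le e^{-4}$.

A state is $(j,y,\xi,\eta)$, with position $j\in\{0,\dots,n+1\}$, offset $y\in\{0,1/Q,\dots,1-1/Q\}$, and signs $\xi,\eta\in\{-1,1\}$. There are two kinds of transition.

• With probability $1-\gamma$, a position $j\le n$ advances by one modulo $n+1$, and the position $n+1$ stays fixed. The other coordinates are unchanged.

• With probability $\gamma$, a *shock* occurs. The position advances by one modulo $n+2$, and both signs are redrawn independently and uniformly. If the old position is $n+1$, the offset is also redrawn uniformly.

The first transition is a permutation and the second is doubly stochastic, so $\pi$ is uniform. The chain is irreducible, and it is aperiodic because it can remain at position $n+1$. The triangle inequality gives $\|PW\|_2\ge(1-2\gamma)\|W\|_2$, whence $\lambda^2\le4\gamma$.

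### A.2. The Payoff and the Basis Function

For $\theta\in[1/4,1/2]$ and $j\le n$, define
$$f_j\triangleq6-\theta\alpha^j-\sum_{i<j}(\alpha^i-\alpha^{i+1})\frac{i+y}n,\qquad Z\triangleq(1-\gamma)^{n-j}\eta.$$
The payoff is $\alpha^{-j}(f_j+4Z)$ for $j\le n$, and $-\theta$ for $j=n+1$. This is a fixed function minus the strike $\theta$. By Lemma 4, at least half of the strikes in $[1/4,1/2]$ have curvature at most $16$. Fix any one of them.

We claim that
$$J^*=\alpha^{-j}\Big(\max_{j\le i\le n}f_i+4Z\Big),\qquad j\le n,\tag{14}$$
and that at position $n+1$ the value is $\alpha\gamma\bar J/(1-\alpha+\alpha\gamma)$, where $\bar J$ is the average of (14) at position $0$. Bellman's equation holds for $j<n$ because the position advances deterministically, $y$ is unchanged, and $Z$ has conditional mean equal to its current value. Next, $1/2\le f_i+4Z\le10$, so the proposed values at positions $0$ and $n+1$ lie in $[0,10]$. At position $n$ the payoff is at least $e^4/2>10$, so stopping is optimal. At position $n+1$ the payoff is negative and the proposed value equals the continuation value. This proves the claim.

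Let $j^*+y^*$ be the least multiple of $1/Q$ that is at least $n\theta$, with integer part $j^*$. Then $n/4\le j^*\le n/2$ and $j^*+h<n$. Since
$$f_{j+1}-f_j=\frac{\alpha^j}{Tn}(n\theta-j-y),$$
for $y=y^*$ the sequence $f_j$ is maximized at $j^*$, and
$$f_{j^*}-f_{j^*+h}\le\frac{h(h-1+1/Q)}{T^2}=u,\qquad f_{j^*}-f_n\le1.\tag{15}$$

The basis function is $\phi\triangleq J^*+W$, where
$$W\triangleq a\,\alpha^{-j}\xi\,\mathbb I_{\{y=y^*,\ j^*<j\le j^*+h\}},\qquad a\triangleq\frac{8u}{\sqrt{1+\gamma h}}.$$
Both $|W|$ and $\sigma_W$ are at most $4^6a$, and each is supported on a set of probability at most $k$. Therefore
$$s\le\operatorname{sd}(W)\le4^6a\sqrt k,\qquad\|\sigma_W\|_p\le4^6a\,k^{1/p}.\tag{16}$$

### A.3. The Gap for Every Weight

We show that, for every $r\in\mathbb R$,
$$\|F(r\phi)-J^*\|_1\ge\frac{k^2}{512}\min\{1,\gamma h\}.\tag{17}$$
Condition on the initial offset being $y^*$ and on an initial position $j_0\le j^*$. These events have total probability at least $1/(4Q)$, and the initial signs remain independent and uniform. Index the first passage up to position $n$ by position, and put
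$$X\triangleq\sum_{j=j^*}^{j^*+h-1}\big(\xi_{j+1}-(1-\gamma)\xi_j\big).$$
The error martingale is $N=(1-r)M^{J^*}-rM^W$. By (14), at position $j$ the martingale $M^{J^*}$ equals $4\alpha^{-j_0}(Z_j-Z_{j_0})$, and the loss equals $\alpha^{-j_0}(f_{j^*}-f_j)$.

In (5), retain only position $j^*$ and one position $j\in[j^*+h,n]$. Since $N$ has mean zero at position $j^*$ and $\alpha^{-j_0}\ge1$, the conditional mean gap is at least
$$\mathsf E\big(4(1-r)(Z_j-Z_{j^*})-raX-(f_{j^*}-f_j)\big)^+.\tag{18}$$
Given the shock times, $X$ and $Z_j-Z_{j^*}$ are independent and symmetric. By Jensen's inequality, deleting either random term cannot increase (18).

Suppose $|r|\le1/2$. Take $j=n$ and delete the term in $X$. The event $\{\eta_{j^*}=-1,\eta_n=1\}$ has probability
$$\tfrac14\big(1-(1-\gamma)^{n-j^*}\big)\ge\tfrac18\min\{1,\gamma h\}.$$
On it $Z_n-Z_{j^*}\ge1$, so by (15) the positive part is at least $2-1\ge u$.

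Suppose $|r|>1/2$. Take $j=j^*+h$ and delete the term in $Z$. We claim that
$$\mathsf P\big(|X|\ge\tfrac12\sqrt{1+\gamma h}\big)\ge\tfrac1{64}\min\{1,\gamma h\}.\tag{19}$$
If $\gamma h\le1$, write $X=\xi_{j^*+h}-\xi_{j^*}+\gamma\sum_j\xi_j$. Then $|X|\ge1$ whenever the two end signs differ, which has probability at least $\gamma h/4$.

If $\gamma h>1$, note that $X$ is a sum of $h$ martingale differences, each bounded by $2$ and with conditional variance $v=\gamma(2-\gamma)\ge\gamma$. Applying $(z+e)^4\le z^4+4z^3e+8z^2e^2+3e^4$ to successive partial sums gives
$$\mathsf EX^2=hv,\qquad\mathsf EX^4\le4h^2v^2+12hv\le16h^2v^2.$$
By the Paley–Zygmund inequality, $\mathsf P(X^2\ge hv/2)\ge1/64$. As $hv/2\ge(1+\gamma h)/4$, this proves (19).

By symmetry, $-raX\ge2u$ with probability at least $\min\{1,\gamma h\}/128$. With (15), we conclude that for every $r$ the quantity (18) is at least $u\min\{1,\gamma h\}/128$. The gap is nonnegative at all other initial states and $u/Q=k^2$, so (17) follows.

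### A.4. Choice of Parameters

The admissible values of $k$ are $1/(QT)$ for $Q\ge1$ and $h/T$ for $1\le h\le T$, and in either case $h=\max\{1,kT\}$. They accumulate at zero, consecutive values differ by a factor of at most two, and the largest lies in $[1/2,1]$.

For (i), take $\gamma=\lambda_0^2/4$. Let $S(k)$ be the first upper bound in (16), and let $Y(k)$ be the lower bound in (17). Substitution gives three regimes:

| Regime | Order of $S$ | Order of $Y$ | $Y$ in terms of $S$ |
|---|---|---|---|
| $h=1$ | $k^{3/2}/T$ | $\gamma k^2$ | $\gamma(TS)^{4/3}$ |
| $Q=1,\ \gamma h\le1$ | $k^{5/2}$ | $\gamma Tk^3$ | $\gamma TS^{6/5}$ |
| $Q=1,\ \gamma h>1$ | $k^2/\sqrt{\gamma T}$ | $k^2$ | $\sqrt{\gamma T}\,S$ |

Choose the largest admissible $k$ with $S(k)\le s_0$. If a larger admissible value exists, then $S(k)\asymp s_0$. The table shows that $Y(k)$ is then comparable to one of the terms of $\Gamma(s_0,\lambda_0,T,16)$, which suffices. Otherwise $k\asymp1$ and $Q=1$, so $Y(k)\asymp S(k)\min\{\gamma T,\sqrt{\gamma T}\}$. Scale the problem by $s_0/S(k)\ge1$. The curvature does not increase, and the gap becomes at least a universal multiple of $s_0\min\{\lambda_0^2T,\lambda_0\sqrt T\}$. This proves (i).

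For (ii), take $\gamma=1/4$ and let $S(k)$ be the second upper bound in (16). Then $S\asymp k^{1+1/p}\sqrt h/T$ and $Y\asymp k^2$. Hence $Y\asymp(TS)^{2p/(p+1)}$ when $h=1$, and $Y\asymp(\sqrt TS)^{4p/(3p+2)}$ when $Q=1$, with the exponents read as limits if $p=\infty$. At the largest admissible $k$ we have $Y\asymp\sqrt TS$. Choosing $k$ and scaling as before, with $\epsilon$ in place of $s_0$, proves (ii). □
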